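# Heavy-Tailed Graphical Bandits with $b$-Bit Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic graphical bandits in which the side observations of each round must be reported in $b$ bits. The rewards have raw moments of order $1+\epsilon$ at most one, where $\epsilon\in(0,1)$. Consider any non-complete undirected graph with independence number $\alpha$, and let $\bar K$ be the largest number of non-neighbors of an arm. For independent arms with a unique optimum and gaps at least $\Delta$, where $\Delta\le 1/(64\alpha)$, we prove that the optimal worst-case coefficient of $\log T$ in the regret is
$$\Theta\Big(\big(\alpha+\bar K/2^{b}\big)\Delta^{-1/\epsilon}+\bar K/(b\Delta)\Big),$$
with constants depending only on $\epsilon$. For small $\Delta$, therefore, $\log_2(\bar K/\alpha)\pm O(1)$ bits are necessary and sufficient to match unlimited side observations. If the arms may be dependent, $2^b$ is replaced by $b$. The formula comes from a family of capacitated covering programs, one per scale of the reward. On every graph, and for every mean vector in $[0,1/64]^K$ with a unique optimum, these programs determine the coefficient up to a factor logarithmic in the smallest gap. We also give finite-time bounds, and an example in which an intermediate scale dominates by a polynomial factor.

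## 1 INTRODUCTION

In a multi-armed bandit, a player repeatedly chooses one of $K$ arms and competes with the arm of highest mean. Graphical bandits [Mannor and Shamir, 2011, Caron et al., 2012] add a feedback graph, and a pull also exposes the rewards of the neighboring arms. The cost of learning is then governed by the independence number $\alpha$, which can be far below $K$.

Gou, Yi and Zhang [2023] extended this model to rewards with finite moments of order $1+\epsilon$. Their elimination algorithm RAAE has regret $O(\alpha\Delta^{-1/\epsilon}\log T)$ for gaps at least $\Delta$, and they ask for lower bounds. RAAE reads a real number from every neighbor in every round. This is demanding on the dense graphs where it gains most, especially when each round takes place on a different user's device.

We ask how much of this feedback is needed. For bounded rewards the answer is discouraging. With $b$ bits per round the minimax regret is $\Omega(\sqrt{KT/b})$ even on the complete graph [Shamir, 2014], so $b$ bits are worth about $b$ observations.

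Heavy tails change the answer. Most samples are spent waiting for rare, large rewards. Among independent arms these rewards seldom coincide, so $b$ bits suffice to watch about $2^b$ arms and name the one that produced such a reward. Ordinary rewards still cost about one bit per arm, and the graph determines how the scales between these extremes can be shared. Our contributions are listed below and summarized in Table 1.

- **Less feedback.** We give an elimination algorithm with a finite-time guarantee for every $b\ge1$. For $\epsilon<1$, independent arms, a unique optimum and a small minimum gap, it attains the bound of RAAE with about $\log_2(K/\alpha)$ bits per round (Theorem 1).
- **Bounds for every graph.** We prove a lower bound at each reward scale, for means in $[0,1/64]^K$ with a unique optimum. One policy attains the sum of these bounds up to a constant (Theorems 2 and 3).
- **Optimal rates.** For $\epsilon<1$, non-complete graphs and $\Delta\le1/(64\alpha)$, we determine the worst-case coefficient of $\log T$ up to constants, for all $b$ (Theorem 4). For long horizons we determine the minimax regret up to a logarithmic factor (Theorems 1 and 5).
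- **A new kind of hard instance.** On a star, a scale strictly between the two classical ones determines the regret (Proposition 2).

**Table 1.** Regret with compressed side observations. Here $\beta=2^b$ for independent arms and $\beta=b$ for dependent arms. The last two rows assume $\epsilon<1$.

| Result | Feedback | Regret | Conditions |
|---|---|---|---|
| Shamir [2014] | $b$ bits | $\Omega(\sqrt{KT/b})$ | bounded rewards, $T\ge K/b$ |
| Gou et al. [2023] | unlimited | $O(\alpha\Delta^{-1/\epsilon}\log T)$ | $T\ge K$ |
| Theorem 4 | $b$ bits | $\Theta\big([(\alpha+\bar K/\beta)\Delta^{-1/\epsilon}+\bar K/(b\Delta)]\log T\big)$ | $G$ not complete, $\Delta\le\frac1{64\alpha}$, $T\to\infty$ |
| Theorems 1, 5 | $b$ bits | $\tilde\Theta\big((\alpha+K/\beta)^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}+\sqrt{KT/b}\big)$ | minimax, $T\ge\max\{K,\alpha^{2+1/\epsilon}\}$ |

## 2 PRELIMINARIES AND RELATED WORK

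### 2.1 PROBLEM SETUP AND DEFINITIONS

Let $G=(V,E)$ be an undirected graph on $K\ge2$ arms with independence number $\alpha$. Write $N(i)$ for arm $i$ together with its neighbors, and put $\bar K=\max_i|V\setminus N(i)|$. Fix $\epsilon\in(0,1]$ and let $p=1+\epsilon$.

The reward vectors $(X_{i,t})_{i\in V}$ are i.i.d. over rounds and satisfy $\mathbb E|X_{i,t}|^p\le1$. A general moment bound $v$ is handled by dividing the rewards by $v^{1/p}$. In the **independent model** the coordinates of a vector are independent. In the **dependent model** their joint law is arbitrary.

The player knows $G$, $\epsilon$, the model, the horizon $T$ and an integer $b\ge1$. In round $t$ it uses its past observations and internal randomness to choose an arm $I_t$ and a measurable encoder $\phi_t:\mathbb R^{N(I_t)}\to\{0,1\}^b$. It then observes
$$X_{I_t,t}\qquad\text{and}\qquad \phi_t\big((X_{i,t})_{i\in N(I_t)}\big).$$
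Thus the encoder sees only the current round. Our lower bounds allow the player to use $X_{I_t,t}$, while our algorithms use only the $b$ bits.

Let $\mu_i$ be the mean of arm $i$, let $\Delta_i=\max_k\mu_k-\mu_i\le2$ be its gap, and let $\Delta_{\min}$ be the smallest positive gap. If $T_i$ counts the pulls of arm $i$, the regret is $R_T=\sum_i\Delta_i\mathbb E T_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\epsilon$.

**Definition 1.** A policy is *consistent* if $R_T=o(T^c)$ for every $c>0$ on every instance of the model. For a set $\mathcal M$ of mean vectors, define
$$\Gamma(\mathcal M)=\inf_{\text{consistent policies}}\ \sup_{\text{instances with means in }\mathcal M}\ \limsup_{T\to\infty}\frac{R_T}{\log T}.$$

**Definition 2.** The *capacity at scale* $j\in\{0,1,\dots\}$ is
$$m_j=\min\Big\{2^b,\ \frac{b\,2^{jp}}{j+1}\Big\}\quad\text{(independent model)},\qquad m_j=b\quad\text{(dependent model)}.$$
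We put $\beta=2^b$ in the independent model and $\beta=b$ in the dependent model.

In both models $m_j$ is nondecreasing, $m_0=b$ and $m_j\le\beta$. Also $1/m_j\le1/\beta+(j+1)/(b2^{jp})$. Summing geometric series gives, for $\epsilon<1$ and $A,B\ge0$,
$$\sum_{j=0}^{J}2^{j(1-\epsilon)}\Big(A+\frac B{m_j}\Big)\lesssim\Big(A+\frac B\beta\Big)2^{J(1-\epsilon)}+\frac Bb.\tag{1}$$

### 2.2 STOCHASTIC GRAPHICAL BANDITS

Mannor and Shamir [2011] introduced the lower bound that hides the best arm in an independent set. Buccapatnam et al. [2014] expressed the asymptotic cost of exploration as a covering program, and Cohen et al. [2016] used independent sets for elimination. Later work refined the logarithmic factors [Eldowa et al., 2023, Chen et al., 2023] and the dependence on short horizons [Kocák and Carpentier, 2023]. These papers assume light tails and exact side observations. Our programs add a capacity and a reward scale to that of Buccapatnam et al.

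### 2.3 HEAVY TAILS AND LIMITED COMMUNICATION

Bubeck et al. [2013] established the cost $\Delta^{-1/\epsilon}\log T$ per arm for heavy-tailed bandits, using two-point laws with a rare large reward. Work on quantized bandits, such as Hanna et al. [2022] and Lau et al. [2026], compresses the rewards of the pulled arms.

The closest lower bounds are due to Shamir [2014] and Han et al. [2018]. Our minimax term $\sqrt{KT/b}$ is Shamir's. Han et al. showed that estimating a product Bernoulli law improves linearly in $b$ when the law is dense and exponentially when it is sparse. Lemma 1 below adapts the arguments of these two papers.

For the upper bounds, we borrow dyadic regions with random thresholds from scalar one-bit estimation [Lau and Scarlett, 2026]. Reporting a position within a block is a device from distributed distribution estimation [Acharya et al., 2020]. Our contribution is to find the capacity at every scale and the regret that these capacities produce on a graph.

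## 3 MAIN RESULTS

We begin with an encoder and an elimination algorithm, then turn to lower bounds and a policy designed to meet them. Proofs appear in the supplementary material.

### 3.1 ACTIVE ARM ELIMINATION WITH COMPRESSED FEEDBACK

Put $s_0=0$, $s_j=2^j$ for $j\ge1$, and $w_j=s_{j+1}-s_j$. Define
$$k_j=\min\{b,\max\{1,\lfloor jp\rfloor-1\}\}$$
in the independent model, and $k_j=1$ in the dependent model. Let $M_j=\lfloor b/k_j\rfloor(2^{k_j}-1)$.

To **monitor** at most $M_j$ arms of $N(I_t)$ at scale $j$ and sign $\sigma\in\{-1,1\}$, the player uses the following encoder.

1. For each monitored arm, draw an independent threshold $U_i$ uniformly from $(s_j,s_{j+1})$, and set $Y_i=\mathbb I\{\sigma X_{i,t}>U_i\}$.
2. Split the arms into at most $\lfloor b/k_j\rfloor$ ordered blocks, each of size at most $2^{k_j}-1$.
3. For each block, send in $k_j$ bits the position of the first arm with $Y_i=1$, or zero if there is none.

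An arm is *revealed* if all earlier arms in its block have bit zero. The message determines which arms are revealed and what their bits are. Let $\bar Y_{ij\sigma}$ be the average of the revealed bits of arm $i$ at $(j,\sigma)$, taken to be zero if there are none. For an accuracy $\eta\in(0,1]$ and $L\ge1$, define
$$J(\eta)=\Big\lfloor\frac{\log_2(2/\eta)}\epsilon\Big\rfloor,\qquad n_j(\eta,L)=\frac{128L\,2^{j(1-\epsilon)}}{\eta^2},\qquad\hat\mu_i=\sum_{j\le J(\eta)}\sum_\sigma\sigma w_j\bar Y_{ij\sigma}.$$

**Proposition 1.** *We have $M_j\ge m_j/32$. Suppose that a schedule fixed in advance monitors arm $i$ in at least $n_j(\eta,L)$ rounds for each $j\le J(\eta)$ and each sign. Then $\mathbb P(|\hat\mu_i-\mu_i|>\eta)\le6e^{-L}$.*

**Algorithm 1** (compressed active arm elimination). Set $A_1=V$ and $L=\log(6KT^2)$. For $r=1,2,\dots$, until the horizon is reached:

1. Set $\eta_r=2^{-r}$. Choose a maximal independent set of $G[A_r]$, whose members are called centers. Assign each arm of $A_r$ to a center in its neighborhood.
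2. For each $j\le J(\eta_r)$, split the arms of each center into as few groups of size at most $M_j$ as possible. For each group and each sign, pull the center $\lceil n_j(\eta_r,L)\rceil$ times while monitoring the group.
3. Using this phase's estimates, set $A_{r+1}=\{i\in A_r:\hat\mu_i\ge\max_{k\in A_r}\hat\mu_k-2\eta_r\}$.

Let $V^{(\alpha)}$ consist of the $\alpha$ suboptimal arms with the smallest gaps, or all suboptimal arms if there are fewer. Put $\bar\Delta_i=\max\{\Delta_i,\Delta_{\min}\}$.

**Theorem 1.** *Let $\epsilon<1$. In either model, on every instance with a suboptimal arm, Algorithm 1 satisfies*
$$R_T\lesssim\log(KT)\Big[\sum_{i\in V^{(\alpha)}}\Delta_i^{-1/\epsilon}+\frac1\beta\sum_{i\in V}\bar\Delta_i^{-1/\epsilon}+\frac1b\sum_{i\in V}\bar\Delta_i^{-1}\Big]\tag{2}$$
*and*
$$R_T\lesssim\big((\alpha+K/\beta)\log(KT)\big)^{\epsilon/p}\,T^{1/p}+\sqrt{KT\log(KT)/b}.\tag{3}$$

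**Remark.** Take the independent model with a unique optimal arm and $T\ge K$. The second term of (2) is at most twice the first when $b\ge\log_2(K/\alpha)$. The third is at most the first when $\Delta_{\min}\le(b/K)^{\epsilon/(1-\epsilon)}$. Under these conditions, (2) recovers the bound of Gou et al. [2023, Theorem 4] for RAAE.

### 3.2 LOWER BOUNDS AND SCHEDULED EXPLORATION

Let $\mu$ have a unique optimal arm. Put $W_0=\{i:\Delta_i>0\}$ and, for $j\ge1$, put $W_j=\{i:0<\Delta_i\le2^{-j\epsilon}/64\}$. Define $c_j(\mu)$ as the value of
$$\begin{aligned}\min_{x,z\ge0}\quad&\sum_a\Delta_ax_a\\ \text{subject to}\quad&z_{ai}\le x_a\ \ (i\in N(a)),\qquad\sum_{i\in N(a)}z_{ai}\le m_jx_a\ \ (a\in V),\\&\sum_{a\in N(i)}z_{ai}\ge2^{j(1-\epsilon)}/\Delta_i^2\ \ (i\in W_j).\end{aligned}\tag{4}$$
Here $x_a$ counts pulls of $a$, and $z_{ai}$ counts those that monitor $i$, both in units of $\log T$. We call the right side of the last constraint the *demand* of $i$.

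**Theorem 2.** *Let $\epsilon\le1$, and let $\mu\in[0,1/64]^K$ have a unique optimal arm. In either model, for every $j\ge0$, there is an instance with means $\mu$ on which every consistent policy satisfies*
$$\liminf_{T\to\infty}R_T/\log T\ge c_j(\mu)/10240.$$

To approach these bounds, we estimate the gaps, solve the programs and verify the apparent best arm. This outline follows Lattimore and Szepesvári [2017].

**Algorithm 2** (scheduled exploration). For $T\ge16$, set $\tau=1/\log\log T$. Stop whenever the horizon is reached.

1. Estimate every mean by pulling and monitoring that arm alone, with $\eta=\tau$ and $L=2\log\log T$. Call the estimates $\tilde\mu_i$, and let $h$ maximize them.
2. Set $\tilde\Delta_h=0$ and $\eta_h=\tau/4$. For $i\ne h$, set $\tilde\Delta_i=\min\{2,\max\{\tau,\tilde\mu_h-\tilde\mu_i\}\}$ and $\eta_i=\tilde\Delta_i/4$.
3. For each $j\le J(\tau/4)$, solve (4) with costs $\tilde\Delta_a$ and with demand $n_j(\eta_i,\log T)$ for every arm $i$ such that $j\le J(\eta_i)$. Choose a solution in which no $x_a$ exceeds the total demand. For each sign, pull each arm $a$ in $\lceil32x_a\rceil+K$ rounds, monitoring $i\in N(a)$ in $\lceil z_{ai}\rceil$ of them.
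4. Form $\hat\mu_i$ with accuracy $\eta_i$ from step 3. If $\hat\mu_h-\eta_h>\hat\mu_i+\eta_i$ for all $i\ne h$, play $h$ from then on. Otherwise run Algorithm 1.

**Theorem 3.** *Let $\epsilon\le1$. In either model, Algorithm 2 is consistent. On every instance with a unique optimal arm, it satisfies*
$$\limsup_{T\to\infty}R_T/\log T\lesssim\sum_{j\ge0}c_j(\mu).$$

**Remark.** For $\mu$ as in Theorem 2, we obtain
$$\max_jc_j(\mu)\lesssim\Gamma(\{\mu\})\lesssim\sum_jc_j(\mu).\tag{5}$$
Only $O(\log(1/\Delta_{\min}))$ terms are nonzero, which bounds the ratio of the two sides. We do not remove this factor for every $\mu$. It does disappear in Theorem 4 and Proposition 2.

### 3.3 OPTIMAL WORST-CASE RATES

Let $\mathcal M_\Delta$ be the set of mean vectors with a unique optimal arm and all other gaps at least $\Delta$.

**Theorem 4.** *Let $\epsilon<1$, let $G$ be any non-complete graph, and let $0<\Delta\le1/(64\alpha)$. In either model, for every $b\ge1$,*
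$$\Gamma(\mathcal M_\Delta)\asymp\Big(\alpha+\frac{\bar K}\beta\Big)\Delta^{-1/\epsilon}+\frac{\bar K}{b\Delta}.$$
*The lower bound also holds for $\epsilon=1$.*

**Remark.** The hard instances have two-valued rewards, which $K$ bits describe exactly. Hence the lower bound $\alpha\Delta^{-1/\epsilon}$ also applies to unlimited side observations, where it matches the bound of RAAE.

Now suppose in addition that $\Delta\le(\alpha/\bar K)^{\epsilon/(1-\epsilon)}$. With independent arms, this order is retained exactly when $2^b\gtrsim\bar K/\alpha$. With dependent arms, it is retained exactly when $b\gtrsim\bar K/\alpha$. Independence across arms therefore reduces the required message length exponentially. At $\epsilon=1$, the last term of the lower bound forces $b\gtrsim\bar K/\alpha$ even for independent arms.

The next result shows that (3) is tight up to its logarithms.

**Theorem 5.** *Let $\epsilon\le1$, let $G$ be any graph, and let $T\ge\max\{K,\alpha^{2+1/\epsilon}\}$. In either model, every policy has an instance on which*
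$$R_T\gtrsim(\alpha+K/\beta)^{\epsilon/p}\,T^{1/p}+\sqrt{KT/b}.$$

All our hard instances also have central moments of order $p$ at most one, so the lower bounds apply to that class too. The upper bounds are proved for raw moments only.

## 4 AN EXAMPLE

For $\Delta\le1/64$, let $j_\Delta$ be the largest $j\ge0$ with $\Delta\le2^{-j\epsilon}/64$. Theorem 4 uses only two scales. Scale $0$ gives bounded rewards, as in Shamir [2014]. Scale $j_\Delta$ gives rare rewards of size about $\Delta^{-1/\epsilon}$, as in Bubeck et al. [2013]. Outside the range of that theorem, both scales can miss the true rate.

**Proposition 2.** *Consider the independent model with $\epsilon<1$ and $\Delta$ sufficiently small in terms of $\epsilon$. Put $n=\lceil\Delta^{-1/\epsilon}\rceil$ and $b=\lceil\log_2n\rceil$. Let $G$ be a star with $n+1$ leaves. One leaf has mean $1/64$, the other leaves have mean $1/64-\Delta$, and the hub has mean $0$. Then*
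$$c_0(\mu)\asymp c_{j_\Delta}(\mu)\asymp\Delta^{-1/\epsilon-1},\qquad\text{whereas}\qquad\Gamma(\{\mu\})\asymp\Delta^{-1/\epsilon-2/(1+\epsilon)}.$$

Small rewards need few samples and can be measured at the leaves. Very large rewards are rare enough for the hub to report them all. At size $\Delta^{-1/(1+\epsilon)}$, neither method is cheap.

## 5 CONCLUSION AND FUTURE WORK

For independent arms with possibly infinite variance and small gaps, a logarithmic number of bits preserves the order of regret that the feedback graph allows. Our lower bounds show that this number is optimal up to an additive constant. Remaining questions include closing the gap in (5) for all mean vectors, finding the sharp rate at $\epsilon=1$, and obtaining upper bounds under central moments.

## References

- J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inf. Theory*, 2020.
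- S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Buccapatnam, A. Eryilmaz, and N. Shroff. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.
- S. Caron, B. Kveton, M. Lelarge, and S. Bhagat. Leveraging side observations in stochastic bandits. *UAI*, 2012.
- H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.
- A. Cohen, T. Hazan, and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.
- Y. Gou, J. Yi, and L. Zhang. Stochastic graphical bandits with heavy-tailed rewards. *UAI*, 2023.
- Y. Han, A. Özgür, and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
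- O. Hanna, L. Yang, and C. Fragouli. Solving multi-arm bandit using a few bits of communication. *AISTATS*, 2022.
- T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.
- I. Lau and J. Scarlett. Sequential 1-bit mean estimation with near-optimal sample complexity. *AISTATS*, 2026.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- E. Ordentlich and M. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inf. Theory*, 2005.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

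## SUPPLEMENTARY MATERIAL

### A PROOF OF PROPOSITION 1

**Capacity.** In the dependent model, $M_j=b=m_j$. In the independent model, $M_j\ge b2^{k_j}/(4k_j)$. If $k_j=b$, this equals $2^b/4$. Otherwise $jp-2\le k_j\le2(j+1)$, so $M_j\ge b2^{jp}/(32(j+1))$.

**Bias.** Write $X$ for a reward of arm $i$, and abbreviate $J=J(\eta)$ and $n_j=n_j(\eta,L)$. The bit at $(j,\sigma)$ has mean $y_{j\sigma}$, where
$$w_jy_{j\sigma}=\int_{s_j}^{s_{j+1}}\mathbb P(\sigma X>s)\,ds.$$
Hence $\sum_{j\le J,\sigma}\sigma w_jy_{j\sigma}$ is the mean of $X$ clipped to $[-2^{J+1},2^{J+1}]$. It differs from $\mu_i$ by at most $2^{-(J+1)\epsilon}\le\eta/2$.

**Number of revealed bits.** If $k_j=1$, a monitored arm is always revealed. If $k_j\ge2$, then $j\ge1$ and $2^{k_j}\le2^{jp}/2$. Each earlier arm in the block has bit one with probability at most $2^{-jp}$, so arm $i$ is revealed with probability at least $1/2$. These events are independent across rounds.

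Let $O_{j\sigma}$ count the revealed bits. Since $2^{j\epsilon}\le2/\eta$, we have $n_j\ge32L2^j$. Chernoff's bound shows that $O_{j\sigma}\ge n_j/4$ for all $(j,\sigma)$, except with probability at most
$$2\sum_{j\le J}e^{-n_j/16}\le4e^{-L}.$$

**Deviation.** In the independent model, condition on the rewards and thresholds of all other arms. This fixes the rounds in which $i$ is revealed and leaves the law of its bits unchanged. In the dependent model, those rounds are already fixed. In either case $\hat\mu_i$ is a sum of independent terms.

When all $O_{j\sigma}\ge n_j/4$, each centered term has absolute value at most
$$\frac{4w_j}{n_j}\le\frac{2^{j\epsilon}\eta^2}{16L}\le\frac\eta{8L}.$$
For $j\ge1$ and $s\ge s_j$, we have $w_j2^{-j(1-\epsilon)}\le s^\epsilon$. Together with $w_0=2$, this bounds the variance by
$$\sum_{j,\sigma}\frac{4w_j^2y_{j\sigma}}{n_j}\le\frac{\eta^2}{32L}\Big(2\,\mathbb E|X|+\int_0^\infty s^\epsilon\,\mathbb P(|X|>s)\,ds\Big)\le\frac{3\eta^2}{32L}.$$
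By Bernstein's inequality, a deviation larger than $\eta/2$ has probability at most
$$2\exp\Big(-\frac{L/4}{2(3/32+1/48)}\Big)\le2e^{-L}.$$
Adding the bias and the two failure probabilities proves the claim. ∎

### B PROOF OF THEOREM 1

A phase's schedule is fixed when the phase starts, and there are at most $T$ phases. By Proposition 1, every estimate in every completed phase $r$ is within $\eta_r$ of its mean, except with probability $6KTe^{-L}=1/T$. The exceptional event adds at most $2$ to the regret, which both bounds absorb.

Outside that event, optimal arms are never removed, and each survivor of phase $r$ has gap at most $4\eta_r$. Thus every arm of $A_r$ has gap at most $8\eta_r$, including when $r=1$. Put
$$u_r=|\{i\in V^{(\alpha)}:\Delta_i\le8\eta_r\}|,\qquad u'_r=|\{i\in V:\bar\Delta_i\le8\eta_r\}|.$$
At most $u_r$ centers are suboptimal. If none is, the phase has no regret. Otherwise $\Delta_{\min}\le8\eta_r$, so $|A_r|\le u'_r$, and at most $u_r+32u'_r/m_j$ groups at scale $j$ have a suboptimal center. By (1), the regret of the phase is at most
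$$16\eta_r\sum_{j\le J(\eta_r)}\lceil n_j(\eta_r,L)\rceil\Big(u_r+\frac{32u'_r}{m_j}\Big)\lesssim L\Big[\Big(u_r+\frac{u'_r}\beta\Big)\eta_r^{-1/\epsilon}+\frac{u'_r}{b\eta_r}\Big].$$
An arm $i$ is counted only while $\eta_r\ge\bar\Delta_i/8$. Summing the resulting geometric series proves (2).

For any $\eta>0$, the phases with $\eta_r\ge\eta$ cost $\lesssim L[(\alpha+K/\beta)\eta^{-1/\epsilon}+K/(b\eta)]$. The remaining phases cost at most $8\eta T$. Choosing
$$\eta=\big((\alpha+K/\beta)L/T\big)^{\epsilon/p}+\sqrt{KL/(bT)}$$
proves (3). ∎

On a fixed instance, the number of phases that incur regret is bounded independently of $T$, and each has length $O(\log T)$. So Algorithm 1 has regret $O(\log T)$ also when $\epsilon=1$.

### C INFORMATION IN A MESSAGE

Write $\mathrm{kl}$ for the Bernoulli divergence. Ordentlich and Weinberger [2005] prove that, for $q<1/2$,
$$\mathrm{kl}(y,q)\ge\frac{(y-q)^2}{1-2q}\log\frac{1-q}q.$$
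The function $\log(1-q)-2q\log q$ is concave and vanishes at $0$ and $1/2$, so it is nonnegative between them. Using also Pinsker's inequality at $q=1/2$, we get
$$\mathrm{kl}(y,q)\ge(y-q)^2\log(1/q)\qquad(0<q\le1/2).\tag{6}$$

**Lemma 1.** *Let $Y_1,\dots,Y_K$ be independent Bernoulli$(q)$ variables with $0<q\le1/2$. Let $F$ be a function of $(Y_i)_{i\in S}$ with at most $2^{b+1}$ values. Put $\pi_i=\mathbb P(Y_i=1\mid F)$ and $\iota_i=\mathbb E(\pi_i-q)^2/(q(1-q))$. Then $\iota_i\in[0,1]$, $\iota_i=0$ for $i\notin S$, and*
$$\sum_i\iota_i\le\min\Big\{2^{b+1},\ \frac{b+1}{q(1-q)\log_2(1/q)}\Big\}.$$
*If only the mean of $Y_i$ is changed, to $q(1+\theta)$ with $0\le\theta\le1/2$, then the old and new laws $Q,Q'$ of $F$ satisfy $\mathrm{KL}(Q\|Q')\le\theta^2\iota_i\,q/(1-q)$.*

*Proof.* The first two claims follow from $\mathrm{Var}(\pi_i)\le\mathrm{Var}(Y_i)$ and independence. The variables $\xi_i=(Y_i-q)/\sqrt{q(1-q)}$ are orthonormal. Applying Bessel's inequality to each indicator $\mathbb I\{F=f\}$ gives
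$$\sum_i\iota_i=\sum_f\frac{\sum_i\big(\mathbb E[\xi_i\,\mathbb I\{F=f\}]\big)^2}{\mathbb P(F=f)}\le2^{b+1}.$$
By (6) and independence,
$$\log(1/q)\sum_i\mathbb E(\pi_i-q)^2\le\sum_iI(Y_i;F)\le H(F)\le(b+1)\log2,$$
which gives the other bound on the sum.

Finally, $dQ'/dQ=1+\zeta$, where $\zeta=\theta(\pi_i-q)/(1-q)$ has mean zero and is at least $-1/2$. Since $-\log(1+\zeta)\le-\zeta+\zeta^2$ in this range, $\mathrm{KL}(Q\|Q')\le\mathbb E\zeta^2=\theta^2\iota_i\,q/(1-q)$. ∎

**Hard instances.** Fix $j\ge0$ and $\mu\in[-1/2,1/2]^K$. Set $q=2^{-jp}/16$ and
$$X_i=\mu_i+2^j(Y_i-q).$$
In the independent model, the $Y_i$ are independent Bernoulli$(q)$ variables. In the dependent model, $Y_i=B_0B_i$, where $B_0$ is Bernoulli$(2q)$, the $B_i$ are fair bits, and all of them are independent. Call this instance $\nu$.

For $0<d\le2^{-j\epsilon}/32$, put $\theta=16d\,2^{j\epsilon}\le1/2$. Define $\nu^{i,d}$ by multiplying the mean of $Y_i$ in the independent model, or of $B_i$ in the dependent model, by $1+\theta$. This raises the mean of arm $i$ by $d$ and preserves the supports.

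In all these instances, $2^j\|Y_i\|_p\le8^{-1/p}\le8^{-1/2}$. Hence
$$\|X_i\|_p\le\tfrac12+\tfrac1{16}+8^{-1/2}<1,\qquad\|X_i-\mathbb EX_i\|_p\le2\cdot8^{-1/2}<1.$$

**Lemma 2.** *Fix a policy and a horizon. Let $P$ and $P^{i,d}$ be the laws of the history under $\nu$ and $\nu^{i,d}$. There are numbers $Z_{ai}\ge0$, independent of $d$ and zero unless $i\in N(a)$, such that*
$$Z_{ai}\le\mathbb E_\nu T_a,\qquad\sum_iZ_{ai}\le40m_j\,\mathbb E_\nu T_a,\qquad\mathrm{KL}(P\|P^{i,d})\le32d^2\,2^{-j(1-\epsilon)}\sum_aZ_{ai}.$$

*Proof.* Condition on the past and on the player's randomness, which fixes $I_t$ and $\phi_t$. The player's own reward has two values, so the round's observation has at most $2^{b+1}$ values.

In the independent model, apply Lemma 1 with $S=N(I_t)$. Since $q\le1/16$ and $\log_2(1/q)=jp+4$, we get $\sum_i\iota_i\le40m_j$. The divergence of the round is at most $2q\theta^2\iota_i$.

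In the dependent model, the two observation laws agree given $B_0=0$. Given $B_0=1$, apply Lemma 1 to the fair bits. This gives $\sum_i\iota_i\le4(b+1)\le40m_j$. By convexity, the divergence of the round is again at most $2q\theta^2\iota_i$.

Let $\iota_{i,t}$ be the value in round $t$, and set $Z_{ai}=\mathbb E_\nu\sum_t\iota_{i,t}\mathbb I\{I_t=a\}$. The chain rule and the identity $2q\theta^2=32d^22^{-j(1-\epsilon)}$ complete the proof. ∎

### D PROOF OF THEOREM 2

Take $\nu$ from Section C. For $i\in W_j$, the choice $d=2\Delta_i$ is admissible. It makes $i$ optimal with a margin of $\Delta_i$. The Bretagnolle–Huber inequality, applied to the event $\{T_i>T/2\}$, gives
$$R_T(\nu)+R_T(\nu^{i,d})\ge\frac{T\Delta_i}4\exp\big(-\mathrm{KL}(P\|P^{i,d})\big).$$
By consistency, the divergence is at least $\frac12\log T$ for all large $T$. Lemma 2 then yields
$$\sum_aZ_{ai}\ge\frac{2^{j(1-\epsilon)}\log T}{256\Delta_i^2}.$$
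Therefore $z_{ai}=256Z_{ai}/\log T$ and $x_a=10240\,\mathbb E_\nu T_a/\log T$ are feasible for (4). Their cost is $10240R_T(\nu)/\log T$. ∎

### E PROOF OF THEOREM 3

**The schedule exists.** From any optimal solution in step 3, reduce $z$ until it supplies exactly the demands. Then set $x_a=\max\{\max_iz_{ai},\sum_iz_{ai}/m_j\}$. The solution stays optimal, and $x_a$ is at most the total demand.

Put $D=\lceil32x_a\rceil+K$. Then $\lceil z_{ai}\rceil\le D$ and $\sum_i\lceil z_{ai}\rceil\le M_jD$. List each arm $i$ consecutively $\lceil z_{ai}\rceil$ times, and deal the list cyclically to the $D$ rounds. Each round receives at most $M_j$ arms, all distinct.

**Consistency.** Fix an instance. Since every $\eta_i\ge\tau/4$, step 1 takes $(\log\log T)^{O(1)}$ rounds and step 3 takes at most $\log T\,(\log\log T)^{O(1)}$ rounds. Given step 1, all estimates in step 4 are accurate except with probability $6K/T$. When they are accurate, the algorithm can commit only to an optimal arm. The fallback costs $O(\log T)$.

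Thus, given any outcome of step 1, the expected regret is at most $\log T\,(\log\log T)^{O(1)}$. In particular, the algorithm is consistent.

**The coefficient.** Suppose the optimal arm is unique. Step 1 is inaccurate with probability at most $6K/\log^2T$, so this event contributes $o(\log T)$.

Assume step 1 is accurate and $\tau<\Delta_{\min}/4$. Then $h$ is optimal and $\tilde\Delta_i\in[\Delta_i/2,3\Delta_i/2]$. Since $2\eta_h+2\eta_i<\Delta_i$ for $i\ne h$, the test in step 4 passes whenever its estimates are accurate. It remains to bound the cost of step 3.

Put $j_0=\lceil10/\epsilon\rceil$ and $j'=\max\{0,j-j_0\}$. A suboptimal arm with a demand at scale $j$ satisfies $2^{j\epsilon}\le2/\eta_i\le16/\Delta_i$, and so belongs to $W_{j'}$. Its demand is at most $2^{13+j_0}\log T$ times its demand in the program for $c_{j'}(\mu)$. Moreover $m_j\ge m_{j'}$, and $h$ meets its own demand at no cost.

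Scaling an optimal solution for $c_{j'}(\mu)$ shows that the program at scale $j$ has value $\lesssim c_{j'}(\mu)\log T$. The true costs are at most twice the estimated costs. Rounding adds $O(K^2)$ regret per scale, which is $o(\log T)$ in total. Each $j'$ occurs at most $j_0+1$ times, and summing over $j$ proves the theorem. ∎

### F PROOF OF THEOREM 4

Recall $j_\Delta$ from Section 4. It satisfies $2^{j_\Delta(1-\epsilon)}/\Delta\asymp\Delta^{-1/\epsilon}$.

**Upper bound.** Let $\mu\in\mathcal M_\Delta$ have optimal arm $i^*$. Then $c_j(\mu)=0$ for $j>j_\Delta$. Demands in $N(i^*)$ can be met by $i^*$ at no cost.

Divide the other arms, at most $\bar K$ in number, into classes with gaps in $[2^r\Delta,2^{r+1}\Delta)$ for $r\ge0$. Demands in class $r$ are at most $D_r=2^{j(1-\epsilon)}/(4^r\Delta^2)$. Within the class, assign the arms to the centers of a maximal independent set. A center $a$ with $\ell$ assigned arms serves them with $z_{ai}=D_r$ and $x_a=D_r(1+\ell/m_j)$. Hence
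$$c_j(\mu)\le\sum_{r\ge0}2^{r+1}\Delta D_r\Big(\alpha+\frac{\bar K}{m_j}\Big)=\frac{4\cdot2^{j(1-\epsilon)}}\Delta\Big(\alpha+\frac{\bar K}{m_j}\Big).$$
Theorem 3 and (1) give the upper bound.

**Lower bound.** We apply Theorem 2 to two mean vectors, each with optimal mean $1/64$.

First choose $i^*$ with $\bar K$ non-neighbors, and give every other arm gap $\Delta$. Only suboptimal arms can serve those non-neighbors. For $j\le j_\Delta$, summing their demands gives
$$c_j(\mu)\ge\frac{\bar K\,2^{j(1-\epsilon)}}{m_j\Delta}.$$
The choices $j=0$ and $j=j_\Delta$ yield the terms $\bar K/(b\Delta)$ and $(\bar K/\beta)\Delta^{-1/\epsilon}$.

Next place $i^*$ in a maximum independent set $S$. Give the arms of $S'=S\setminus\{i^*\}$ gap $\Delta$, and the arms outside $S$ gap $1/64\ge\alpha\Delta$. Every arm $a$ then satisfies $\Delta_a\ge\Delta|N(a)\cap S'|$. Using $z_{ai}\le x_a$ and summing the demands in $S'$, we obtain
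$$c_{j_\Delta}(\mu)\ge(\alpha-1)2^{j_\Delta(1-\epsilon)}/\Delta\gtrsim\alpha\Delta^{-1/\epsilon},$$
because $\alpha\ge2$. The largest of the three bounds is at least a third of their sum. This argument is also valid at $\epsilon=1$. ∎

### G PROOF OF THEOREM 5

Take a hard instance $\nu$ at scale $j$ in which a set $S$ of at least two arms has the optimal mean $0$. Suppose that, for some $0<D\le T$,
$$\frac1{|S|}\sum_{i\in S}\sum_aZ_{ai}\le\frac TD.\tag{7}$$
Set
$$d=\min\Big\{\frac{2^{-j\epsilon}}{32},\ \frac1{16}\sqrt{\frac{D\,2^{j(1-\epsilon)}}T}\Big\}.$$
By Lemma 2, the average of $\mathrm{KL}(P\|P^{i,d})$ over $S$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{\nu^{i,d}}T_i$ is at most $T/|S|+T/4\le3T/4$. So some $\nu^{i,d}$ has regret at least $dT/4$.

If $j=0$, this regret is $\gtrsim\sqrt{DT}$. If $j$ is the largest integer with $2^{jp}\le T/D$, then $d\ge(D/T)^{\epsilon/p}/32$, and the regret is $\gtrsim D^{\epsilon/p}T^{1/p}$. We use these conclusions three times.

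1. Take $\mu=0$, $S=V$ and $j=0$. Lemma 2 gives (7) with $D=K/(40b)$, which yields the term $\sqrt{KT/b}$.
2. For the same $\mu$ and $S$, Lemma 2 gives (7) at every scale with $D=\max\{1,K/(40\beta)\}$. This yields the term involving $K/\beta$, and also the term involving $\alpha$ when $\alpha=1$.
3. If $\alpha\ge2$, let $S$ be a maximum independent set and give all other arms mean $-1/2$. Put $D=\alpha/2$ and take the largest $j$ with $2^{jp}\le T/D$. If the expected number of pulls outside $S$ is at least $T/\alpha$, then
$$R_T(\nu)\ge T/(2\alpha)\ge\tfrac12\alpha^{\epsilon/p}T^{1/p},$$
since $T\ge\alpha^{2+1/\epsilon}$. Otherwise $\sum_{i\in S}\sum_aZ_{ai}\le T+\alpha(T/\alpha)$, so (7) holds.

The largest of the three bounds proves the theorem. ∎

### H PROOF OF PROPOSITION 2

For $j\le j_\Delta$, each of the $n$ suboptimal leaves has demand $D_j=2^{j(1-\epsilon)}/\Delta^2$. Larger scales have no demand. The optimal leaf serves the hub for free but cannot serve another leaf.

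A pull of a suboptimal leaf supplies one unit to these leaves at cost $\Delta$. A pull of the hub supplies at most $\min\{n,m_j\}$ units at cost $1/64$. Either rate is attainable, so
$$c_j(\mu)=nD_j\min\Big\{\Delta,\ \frac1{64\min\{n,m_j\}}\Big\}\asymp D_j\Big(1+n\min\Big\{\Delta,\ \frac{j+1}{b\,2^{jp}}\Big\}\Big).$$
The last step uses $2^b\ge n$ and $n\Delta\ge1$.

We have $b\asymp j_\Delta+1\asymp\log(1/\Delta)$. At $j=0$, the expression is of order $n/\Delta\asymp\Delta^{-1/\epsilon-1}$. At $j=j_\Delta$, we have $n2^{-jp}\asymp\Delta$, so it is of order $D_{j_\Delta}\asymp\Delta^{-1/\epsilon-1}$.

Now put $j_1=\lfloor p^{-1}\log_2(1/\Delta)\rfloor$. For small $\Delta$, we have $j_1\le j_\Delta$ and $j_1+1\asymp b$. Therefore
$$c_{j_1}(\mu)\asymp n\Delta D_{j_1}\asymp n\Delta^{-2/p}.$$
The sequence $D_j\min\{\Delta,2^{-jp}\}$ grows geometrically up to $j_1$ and decays geometrically afterwards. It follows that
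$$\sum_jc_j(\mu)\lesssim\sum_{j\le j_\Delta}D_j+n\sum_{j\le j_\Delta}D_j\min\{\Delta,2^{-jp}\}\lesssim\Delta^{-1/\epsilon-1}+n\Delta^{-2/p}.$$
Since $2/p>1$, both sides of (5) have order $\Delta^{-1/\epsilon-2/p}$. ∎
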